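# A SHORT PROOF OF A DENNIS-MORÉ THEOREM FOR VARIATIONAL INEQUALITIES, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Dontchev's Dennis-Moré theorem for inexact quasi-Newton methods applied to a variational inequality with a Lipschitz continuous function and a polyhedral convex set. Both halves come from one estimate, without the Reduction Lemma or any duality theory for cones. The sufficiency half, which assumes strong subregularity, is proved as originally stated. The necessity half is false as originally stated. We prove it in every case in which it is true, namely when the errors eventually lie in the critical cone. This always happens for equations and for bounded quasi-Newton matrices. We also prove a form of necessity that needs no added assumption.

**Key Words.** Dennis-Moré condition, inexact quasi-Newton method, variational inequality, critical cone, strong subregularity, q-superlinear convergence.

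**AMS Subject Classification (2020)** 49J53, 49J40, 65K15, 90C33.

Dennis and Moré [6] determined how well the matrices $B_k$ in the iteration

$$f(x_k)+B_k(x_{k+1}-x_k)=0 \tag{1}$$

must approximate the Jacobian of $f:\mathbb R^n\to\mathbb R^n$ for a convergent sequence of iterates to converge superlinearly. Given $x_k\to\bar x$, we write $s_k=x_{k+1}-x_k$ for the steps and $e_k=x_k-\bar x$ for the errors. The notation $u_k=o(t_k)$ means that, for each $\varepsilon>0$, one has $\|u_k\|\le\varepsilon t_k$ for all large $k$; thus zero steps and zero errors need no separate treatment. The convergence is *q-superlinear* if $e_{k+1}=o(\|e_k\|)$.

**Theorem 1** (Dennis-Moré [6], in the form given in [8]). *Let $f(\bar x)=0$, and let $f$ have a nonsingular strict derivative $\nabla f(\bar x)$. A sequence $x_k\to\bar x$ satisfying (1) converges q-superlinearly exactly when $(B_k-\nabla f(\bar x))s_k=o(\|s_k\|)$.*

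Dembo, Eisenstat and Steihaug [5] showed that Newton's method keeps this rate when its linear systems are solved with relative residuals tending to zero. Dontchev [8], continuing his work in [7], gave a common extension of the two results to the variational inequality

$$f(x)+N_C(x)\ni0, \tag{2}$$

where $C\subset\mathbb R^n$ is a polyhedral convex set. That extension is the subject of this note.

To state it, put $S^\circ=\{y\mid\langle y,z\rangle\le0\text{ for all }z\in S\}$. The normal cone to a convex set $D$ is $N_D(x)=(D-x)^\circ$ if $x\in D$, and is empty otherwise. We write $d$ for Euclidean distance, with $d(0,\emptyset)=+\infty$, and $\Pi_C$ for the projection onto $C$. For a solution $\bar x$ of (2), let $T=T_C(\bar x)$ be the tangent cone and let

$$K=\{w\in T\mid\langle f(\bar x),w\rangle=0\}$$

be the critical cone. The method studied in [8] is

$$d\big(0,f(x_k)+B_ks_k+N_C(x_{k+1})\big)\le\eta_k\|\varphi(x_k)\|,\qquad \varphi(x)=\Pi_C(x-f(x))-x, \tag{3}$$

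with $0\le\eta_k\to0$. The matrices $B_k$ are compared with given matrices $A_k$ that satisfy

$$f(x_{k+1})-f(x_k)-A_ks_k=o(\|s_k\|), \tag{4}$$

and we set $E_k=B_k-A_k$. In [8] the $A_k$ are also required to lie in Clarke's generalized Jacobian $\partial f(\bar x)$; we allow every sequence satisfying (4). Finally, $f+N_C$ is *strongly subregular* at $\bar x$ for $0$ if, for some $\kappa>0$,

$$\|x-\bar x\|\le\kappa\, d\big(0,f(x)+N_C(x)\big)\quad\text{for all $x$ near $\bar x$}. \tag{5}$$

For $f$ Lipschitz continuous near $\bar x$ and a sequence $x_k\to\bar x$ satisfying (3), the main theorem [8, Theorem 6] makes two assertions. The *sufficiency* half says that (5) and

$$E_ks_k=o(\|s_k\|) \tag{6}$$

imply q-superlinear convergence. The *necessity* half says that q-superlinear convergence implies

$$d\big(0,E_ks_k+N_K(e_{k+1})\big)=o(\|s_k\|). \tag{7}$$

The second assertion cannot be proved as it stands. The left side of (7) is infinite when $e_{k+1}\notin K$, and Example 3 below shows that this can occur for every $k$. We will see that nothing else can go wrong.

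The proof in [8] consists of two separate chains of estimates. It reaches the critical cone through the Reduction Lemma [9, Lemma 2E.4], which states that

$$u-f(\bar x)\in N_C(\bar x+w)\iff u\in N_K(w)\qquad\text{for all $(w,u)$ near $(0,0)$}.$$

The standard proof of this lemma first replaces $C$ by its tangent cone. It then localizes a second time in the polar cone, using the Minkowski-Weyl and bipolar theorems. We keep only the first step. The rest is replaced by the sum of two inequalities and by the remark that a null sequence with finitely many values is eventually zero.

The use of subregularity below is Dontchev's [7, 8], here condensed into one estimate that serves both halves. See also Bonnans [1] for earlier work on variational inequalities, and [3] and [4, Theorem 6.3] for later work on generalized equations. Part (iii) of Theorem 2 is an instance of the finite identification of faces studied by Burke and Moré [2]. Deriving identification from a finite number of closed pieces is an idea found in Drusvyatskiy and Lewis [10, Proposition 2.9 and Example 4.3]. None of these results is invoked in the proof.

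We take for granted only two basic properties of the projection: $\Pi_C$ is nonexpansive, and $\varphi$ vanishes at solutions of (2). Polyhedrality enters through one observation. The set $C$ is defined by finitely many linear inequalities, and those that are strict at $x\in C$ remain strict nearby. Hence $C$ coincides near $x$ with the set defined by the inequalities active at $x$, which is $x+T_C(x)$. The normal cone to a convex set at a point depends only on the part of the set near that point, so

$$N_C(x+e)=N_{T_C(x)}(e)\quad\text{for all sufficiently small } e. \tag{8}$$

Taking $e=0$ shows that $N_C(x)$ is determined by the inequalities active at $x$. Thus $N_C$ has only finitely many values.

**Theorem 2.** *Let $C$ be polyhedral and convex, let $\bar x$ solve (2), and let $f$ be Lipschitz continuous near $\bar x$. Suppose that $x_k\to\bar x$ satisfies (3) with $\eta_k\to0$ and arbitrary matrices $B_k$. Take any matrices $A_k$ satisfying (4), and put $E_k=B_k-A_k$.*

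*(i) If (5) and (6) hold, then the convergence is q-superlinear.*

*(ii) If the convergence is q-superlinear, then*

$$d\big(0,E_ks_k+(K-e_{k+1})^\circ\big)=o(\|s_k\|), \tag{9}$$

*and (7) holds if and only if $e_k\in K$ for all large $k$.*

*(iii) If $B_ks_k\to0$ (for instance, if $\{B_k\}$ is bounded), or if $f(\bar x)=0$, then $e_k\in K$ for all large $k$.*

**Proof.** Put $\sigma_k=\|e_k\|+\|e_{k+1}\|$, so that $\|s_k\|\le\sigma_k$. The function $\varphi$ is Lipschitz continuous near $\bar x$ and vanishes at $\bar x$, so the right side of (3) is $o(\sigma_k)$. By (4),

$$f(x_k)+B_ks_k=f(x_{k+1})+E_ks_k+o(\sigma_k).$$

Translating a set by $u$ changes its distance from the origin by at most $\|u\|$. Therefore

$$d\big(0,f(x_{k+1})+E_ks_k+N_C(x_{k+1})\big)=o(\sigma_k). \tag{10}$$

Also, (3) forces $x_{k+1}\in C$. Since $\bar x$ solves (2), this gives

$$e_{k+1}\in T\quad\text{and}\quad\langle f(\bar x),e_{k+1}\rangle\ge0. \tag{11}$$

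(i) By (6), the term $E_ks_k$ can be deleted from (10). Then (5) yields $e_{k+1}=o(\|e_k\|+\|e_{k+1}\|)$, which is the same as $e_{k+1}=o(\|e_k\|)$.

(ii) Now $f(x_{k+1})-f(\bar x)=o(\sigma_k)$, and $\sigma_k\le3\|s_k\|$ as soon as $\|e_{k+1}\|\le\frac12\|e_k\|$. So (10) becomes

$$d\big(0,E_ks_k+f(\bar x)+N_C(x_{k+1})\big)=o(\|s_k\|). \tag{12}$$

For large $k$ we have $N_C(x_{k+1})=N_T(e_{k+1})$ by (8). If $v$ lies in this cone and $w\in K\subset T$, then, using (11),

$$\langle f(\bar x)+v,\,w-e_{k+1}\rangle=\langle v,w-e_{k+1}\rangle-\langle f(\bar x),e_{k+1}\rangle\le0.$$

Thus $f(\bar x)+N_C(x_{k+1})\subset(K-e_{k+1})^\circ$, and (12) implies (9). The left side of (7) equals that of (9) when $e_{k+1}\in K$ and is infinite otherwise, which gives the stated equivalence.

(iii) The numbers $d(-f(\bar x),N_C(x_{k+1}))$ tend to zero. This follows from (3) if $B_ks_k\to0$, and is trivial if $f(\bar x)=0$. They take only finitely many values, so they are eventually zero. As normal cones are closed, $-f(\bar x)\in N_C(x_{k+1})$ for large $k$. Testing this inclusion at $\bar x\in C$ gives $\langle f(\bar x),e_{k+1}\rangle\le0$. By (11), $e_{k+1}\in K$. $\square$

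For bounded $\{B_k\}$, Theorem 2 gives both assertions of [8, Theorem 6]. For arbitrary $\{B_k\}$ it gives both, provided that $N_K(e_{k+1})$ is read as $(K-e_{k+1})^\circ$ even when $e_{k+1}\notin K$. With the usual definition of the normal cone, which is the one adopted in [8], the necessity half has a counterexample.

**Example 3.** Let $n=1$, $C=[0,\infty)$, $f\equiv1$ and $\bar x=0$. Then $K=\{0\}$, condition (5) holds with $\kappa=1$, and $A_k=0\in\partial f(0)$ satisfies (4). Take

$$x_0=\tfrac12,\qquad x_{k+1}=x_k^2,\qquad B_k=-1/s_k.$$

Since $f(x_k)+B_ks_k=0$, condition (3) holds for every choice of $\eta_k\ge0$. The convergence is quadratic. But $e_{k+1}>0$, so $N_K(e_{k+1})=\emptyset$ for all $k$, and (7) fails. The gap in [8] is in the derivation of its formula (17): the Reduction Lemma requires normal vectors close to $-f(\bar x)=-1$, whereas here $N_C(x_{k+1})=\{0\}$.

For equations no correction is needed, and we recover [8, Theorem 5] in full.

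**Corollary 4.** *Let $f$ be Lipschitz continuous near a zero $\bar x$, and assume that $\|x-\bar x\|\le\kappa\|f(x)\|$ near $\bar x$ for some $\kappa>0$. Suppose that $x_k\to\bar x$, that $\|f(x_k)+B_ks_k\|\le\eta_k\|f(x_k)\|$ with $\eta_k\to0$, and that the matrices $A_k$ satisfy (4). Then q-superlinear convergence is equivalent to (6).*

**Proof.** Apply Theorem 2 with $C=\mathbb R^n$. Then $\varphi=-f$, $K=\mathbb R^n$, and all normal cones are $\{0\}$. $\square$

Theorem 1 is the case $\eta_k=0$, $A_k=\nabla f(\bar x)$.

Because the $A_k$ need not lie in $\partial f(\bar x)$, necessity for semismooth functions also follows. Besides local Lipschitz continuity, the only part of the definition of semismoothness at $\bar x$ that we need is that $f(x_k)-f(\bar x)-A_ke_k=o(\|e_k\|)$ whenever $x_k\to\bar x$ and $A_k\in\partial f(x_k)$.

**Corollary 5.** *Let $C$ be polyhedral and convex, and let $f$ be semismooth at a solution $\bar x$ of (2). Suppose that $\{x_k\}$ satisfies (3) with $\eta_k\to0$ and converges q-superlinearly to $\bar x$. Then (9) holds for every choice of $A_k\in\partial f(x_k)$. So does (7) if $e_k\in K$ for all large $k$, in particular if $B_ks_k\to0$ or $f(\bar x)=0$.*

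**Proof.** The $A_k$ are bounded because $f$ is Lipschitz continuous near $\bar x$. The left side of (4) therefore equals

$$[f(x_{k+1})-f(\bar x)-A_ke_{k+1}]-[f(x_k)-f(\bar x)-A_ke_k]=O(\|e_{k+1}\|)+o(\|e_k\|)=o(\|s_k\|),$$

and Theorem 2 applies. $\square$

We close by explaining why Corollary 5 omits the other two assertions of the semismooth result [8, Theorem 8]. Both fail already for the exact method (1) with bounded $\{B_k\}$.

The first is necessity for arbitrary $A_k\in\partial f(\bar x)$. Take $f(x)=|x|$, $x_0=\frac12$, $x_{k+1}=x_k^2$, $B_k=1/(1-x_k)$ and $A_k=0\in\partial f(0)$. Then (1) holds and the convergence is quadratic, but $|E_ks_k|/|s_k|\to1$.

The second is that, under (5), it suffices for (6) to hold for every choice of $A_k\in\partial f(x_k)$. The function $f(x)=(\|x\|,0)$ on $\mathbb R^2$ is semismooth and strongly subregular at $0$. Starting from $x_0\ne0$, obtain $x_{k+1}$ by rotating $x_k/2$ through a right angle. Let $B_k=\nabla f(x_k)$, the only element of $\partial f(x_k)$. Then $E_k=0$ and

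$$f(x_k)+B_ks_k=\big(\langle x_k,x_{k+1}\rangle/\|x_k\|,\,0\big)=0,$$

yet $\|e_{k+1}\|=\frac12\|e_k\|$ for every $k$.

## References

[1] J. F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, *Appl. Math. Optim.* **29** (1994) 161–186.

[2] J. V. Burke, J. J. Moré, Exposing constraints, *SIAM J. Optim.* **4** (1994) 573–595.

[3] R. Cibulka, A. L. Dontchev, M. H. Geoffroy, Inexact Newton methods and Dennis-Moré theorems for nonsmooth generalized equations, *SIAM J. Control Optim.* **53** (2015) 1003–1019.

[4] R. Cibulka, A. L. Dontchev, A. Y. Kruger, Strong metric subregularity of mappings in variational analysis and optimization, *J. Math. Anal. Appl.* **457** (2018) 1247–1282; arXiv:1701.02078.

[5] R. S. Dembo, S. C. Eisenstat, T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.* **19** (1982) 400–408.

[6] J. E. Dennis, Jr., J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.* **28** (1974) 549–560.

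[7] A. L. Dontchev, Generalizations of the Dennis-Moré theorem, *SIAM J. Optim.* **22** (2012) 821–830.

[8] A. L. Dontchev, Generalizations of the Dennis-Moré theorem II, preprint, Optimization Online, 2013.

[9] A. L. Dontchev, R. T. Rockafellar, *Implicit functions and solution mappings,* Springer, Dordrecht, 2009.

[10] D. Drusvyatskiy, A. S. Lewis, Optimality, identifiability, and sensitivity, arXiv:1207.6628.
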